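# Quasi-Monte Carlo for unbounded integrands without projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a standard normal vector of fixed dimension $d\ge2$, and let $h$ and its mixed partial derivatives be bounded by $B\exp\{M|\boldsymbol x|^2\}$ with $0<M<1/2$. The deterministic quasi-Monte Carlo method of Ouyang, Wang and He for $\mathbb E[h(W)]$ projects the nodes onto a cube. We ask whether Sobol' points need a projection at all. We prove that the hyperbolic distance from the $i$th point ($i\ge1$) of a Sobol' or Faure sequence to the nearest corner of the unit cube is at least $c\,i^{-2}$, and that this order is attained infinitely often. The worst case error of the unprojected $n$-point rule is then $O(n^{-1+4M}(\log n)^{-1-2M})$. This is sharp along a subsequence, so the error tends to zero if and only if $M\le1/4$. We next give an explicit periodic digital shift that raises the distance to at least $c/i$. With this shift, the unprojected rule has worst case error of exact order $n^{-1+2M}(\log n)^{d(1/2-M)-1}$, and no rule with weights $1/n$ has an error of smaller order.

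## 1. Introduction

A quasi-Monte Carlo (QMC) rule averages an integrand over the first $n$ points of a low-discrepancy sequence $\boldsymbol y_1,\boldsymbol y_2,\dots$ in $(0,1)^d$. For integrands of bounded variation in the sense of Hardy and Krause, its error is $O(n^{-1}(\log n)^d)$ [2]. Gaussian expectations often fall outside this theory. For $W\sim N(0,I_d)$ the rule is
$$\widehat I_n(h)=\frac1n\sum_{i=1}^n h(\boldsymbol x_i),\qquad \boldsymbol x_i=\Phi^{-1}(\boldsymbol y_i),\tag{1.1}$$
where the inverse normal distribution function acts coordinatewise. The integrand $h\circ\Phi^{-1}$ is unbounded whenever $h$ is.

Ouyang, Wang and He [12] studied this problem when $h$ and its mixed partial derivatives are bounded by $Be^{M|\boldsymbol x|^k}$. Their largest class, the fast growth class, has $k=2$ and $M<1/2$. Randomized points can be used in (1.1) as they are, with mean error $O(n^{-1+2M+\varepsilon})$ on that class [13]. Deterministic nodes are first projected onto a cube $[-R,R]^d$, because the effect of the few outlying nodes is hard to control. This is their P-QMC method. It leaves a question: is the projection only a convenience of the proof, or does (1.1) really fail for Sobol' points?

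The answer depends on the hyperbolic distance to the nearest corner,
$$H(\boldsymbol y)=\prod_{j=1}^d\min(y_j,1-y_j).$$
Owen [13] showed that a bound $H(\boldsymbol y_i)\ge c\,i^{-r}$ for a low-discrepancy sequence yields the error $O(n^{-1+2Mr+\varepsilon})$. Sobol' [16] proved that his sequence avoids the origin. Hartinger, Kainhofer and Ziegler [8] extended this to generalized Niederreiter sequences. Using the subspace theorem, they also proved that Halton sequences avoid all corners with $r=1+\varepsilon$, and they found Faure points that approach corners other than the origin much faster. We know of no earlier bound on $H$ for Sobol' or Faure points whose exponent is independent of $d$.

Recent work on unbounded integrands changes the rule or randomizes it. Liu [10] gave a spectral analysis of randomized rules, and Du and He [3] obtained $L_p$ rates through a radial projection. Pan, Ouyang and He [14] and Kazashi, Suzuki and Goda [9] use changes of variables that give the values of $h$ unequal weights.

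In this paper we keep the rule (1.1) and prove the following, for fixed $d\ge2$ and $0<M<1/2$.

1. For Sobol' sequences with any initial direction numbers, and for Faure sequences, the best exponent is exactly $r=2$ (Theorem 3.2).
2. Their worst case error on the fast growth class is $O(n^{-1+4M}(\log n)^{-1-2M})$, and this is sharp along a subsequence (Theorem 4.6). For $M>1/4$, the rule diverges on the test function $\exp\{M|\boldsymbol x|^2\}$ of [12] (Corollary 4.7).
3. One explicit digital shift, independent of $n$ and $M$, gives $r=1$ with no $\varepsilon$ and an explicit constant (Theorem 3.3). The shifted rule has the optimal order of error among all rules with weights $1/n$, including the logarithmic factor (Theorem 4.5).

The key step is to treat closeness to a corner as simultaneous approximation of rational functions over $\mathbb F_b$. Exceptionally good approximations arise from the identity $(1-X)^{b^s}=1-X^{b^s}$, a mechanism that goes back to Mahler [11]. The same identity, in terms of the Pascal matrix, is behind the close pairs of Sobol' points studied by Goda [6] and Suzuki [17]. The exceptional points in Theorem 3.2 are of the kind found in [6, 8, 17]. What is new is the proof that nothing worse occurs in any dimension, the shift that removes such points, and the sharp error rates.

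Section 2 describes the sequences and the growth classes. Section 3 proves the corner bounds, and Section 4 derives the error rates. Section 5 gives two examples, and Section 6 concludes. Two routine estimates are proved in the Appendix.

## 2. Preliminaries

Throughout, $d\ge2$ is fixed, $1{:}d=\{1,\dots,d\}$, and $|\cdot|$ is the Euclidean norm. The constants $c$, $C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, the sequence, its shift and the growth class. They never depend on $n$ or $i$.

### 2.1. Sobol' and Faure sequences

Let $b$ be a prime, and let $\mathcal P_e$ be the space of polynomials over $\mathbb F_b$ of degree less than $e$. Fix distinct monic irreducible polynomials $p_1,\dots,p_d$ of degrees $e_1,\dots,e_d$, and linear bijections $T_j:\mathcal P_{e_j}\to\mathbb F_b^{e_j}$. Put $E=\sum_je_j$, and let $\nu_j$ be the $p_j$-adic valuation on $\mathbb F_b(X)$.

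A rational function $f$ with $\nu_j(f)\ge0$ has a unique expansion $f=\sum_{l\ge0}A_lp_j^l$ with $A_l\in\mathcal P_{e_j}$. Let $\psi_j(f)\in[0,1]$ be the number whose base $b$ digits are the blocks $T_jA_0,T_jA_1,\dots$ in this order. The digit string depends linearly on $f$. To an integer $i=\sum_l i_lb^l$, written in base $b$, we attach the polynomial $a_i=\sum_l i_lX^l$. Then $b^{\deg a_i}\le i$ for $i\ge1$.

**Definition 2.1.** The *sequence of polynomial type* given by these data is
$$\boldsymbol y_i=(\psi_1(a_i),\dots,\psi_d(a_i)),\qquad i\ge1.$$

We omit $\boldsymbol y_0=\boldsymbol 0$, where $\Phi^{-1}$ is infinite. The Faure sequence [4] has $b\ge d$, $p_j=X-j+1$ and $T_j$ equal to the identity.

Sobol' sequences [15] are also of polynomial type, with $b=2$ (see [5, 18]). We recall the reason. The first coordinate has $p_1=X$. Each other coordinate uses a primitive polynomial $p_j=X^e+c_1X^{e-1}+\dots+c_{e-1}X+1$ and direction numbers $v_1,v_2,\dots$. For $l\le e$, the number $v_l$ is any odd multiple of $2^{-l}$ in $(0,1)$. For $l>e$,
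$$v_l=c_1v_{l-1}\oplus\dots\oplus c_{e-1}v_{l-e+1}\oplus v_{l-e}\oplus2^{-e}v_{l-e},$$
where $\oplus$ is digitwise addition. The coordinate equals $L(a_i)$, where $L$ is linear and $L(X^{l-1})=v_l$. The recursion says that $L(p_jf)=2^{-e}L(f)$. The initial values make $L$ a bijection $T_j$ from $\mathcal P_e$ onto the first $e$ digits. Hence $L=\psi_j$. As usual, the polynomials are taken in order of degree, so $p_2=X+1$ and $p_3=X^2+X+1$.

**Definition 2.2.** Let $g$ be an irreducible polynomial that does not divide $\prod_jp_j(1-p_j)$. For example, any irreducible $g$ with $\deg g>\max_je_j$ will do. The *shifted sequence* is
$$\tilde{\boldsymbol y}_i=(\psi_1(a_i+1/g),\dots,\psi_d(a_i+1/g)),\qquad i\ge1.$$

By linearity, this is the digital shift of $(\boldsymbol y_i)$ by the fixed vector $(\psi_j(1/g))_j$. The digits of this vector are periodic, because $g$ divides $1-p_j^N$ for some $N\ge1$.

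Put $w_j=T_j^{-1}(b-1,\dots,b-1)$ and
$$\alpha_j=\sum_{l\ge0}w_jp_j^l=\frac{w_j}{1-p_j}.$$
All digits of $\psi_j(\alpha_j)$ equal $b-1$. Since $w_j\ne0$ and $\deg w_j<e_j$, the function $\alpha_j$ is not a polynomial.

**Lemma 2.3.** *Let $\nu_j(f)\ge0$ and $f\notin\{0,\alpha_j\}$, and put $\kappa_j(f)=\max\{\nu_j(f),\nu_j(f-\alpha_j)\}$. Then*
$$b^{-e_j(\kappa_j(f)+1)}\le\min\{\psi_j(f),1-\psi_j(f)\}\le b^{-e_j\kappa_j(f)}.$$

*Proof.* If $\nu_j(f)=l$, the first $le_j$ digits of $\psi_j(f)$ vanish and one of the next $e_j$ does not. Thus $b^{-e_j(l+1)}\le\psi_j(f)\le b^{-e_jl}$. Apply this also to $\alpha_j-f$, noting that $\psi_j(\alpha_j-f)=1-\psi_j(f)$. ∎

A *corner box* is a product of $d$ subintervals of $[0,1]$, each having $0$ or $1$ as an endpoint. The next lemma is a local form of Halton's discrepancy bound [7], and is proved in the Appendix.

**Lemma 2.4.** *For a sequence of polynomial type, shifted or not, let $N$ of the first $n$ points lie in a corner box of volume $v>0$. Then $|N-nv|\le C(1+\log^+(nv))^d$.*

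### 2.2. Growth conditions

For $u\subseteq1{:}d$, let $\partial^u$ denote differentiation once in each variable $x_j$ with $j\in u$. As in [12], $G_e(M,B,k)$ is the class of functions $h$ on $\mathbb R^d$ such that every $\partial^uh$, including $h$ itself, is continuous and satisfies
$$|\partial^uh(\boldsymbol x)|\le Be^{M|\boldsymbol x|^k}.$$
For a list $\mathcal X$ of $n$ nodes $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, the worst case error on the fast growth class is
$$\operatorname{err}(\mathcal X)=\sup_{h\in G_e(M,B,2)}\Big|\frac1n\sum_{i=1}^nh(\boldsymbol x_i)-\mathbb E[h(W)]\Big|,\qquad0<M<\tfrac12,\ B>0.$$
We write $\mathcal X_n=(\Phi^{-1}(\boldsymbol y_i))_{i=1}^n$ and $\tilde{\mathcal X}_n=(\Phi^{-1}(\tilde{\boldsymbol y}_i))_{i=1}^n$.

## 3. Corner avoidance

By Lemma 2.3, a point is close to a corner when its index is $p_j$-adically close to $0$ or $\alpha_j$ for every $j$. The following lemma replaces these targets by constants. The map $\Lambda$ in it is a linear combination of Cartier operators, familiar from the theory of automatic sequences [1].

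Let $Q$ be a power of $b$. Every polynomial has a unique decomposition $A=\sum_lA^{(l)}X^{lQ}$ into *blocks* $A^{(l)}\in\mathcal P_Q$. For a linear functional $\lambda:\mathcal P_Q\to\mathbb F_b$, define
$$\Lambda(A)=\sum_l\lambda(A^{(l)})X^l.$$

**Lemma 3.1.** *Let $A\in\mathbb F_b[X]$ and $C_1,\dots,C_d\in\mathcal P_Q$, and suppose that $p_j^{k_j}$ divides $A-C_j$ for every $j$. Let $S=\{\lambda(C_1),\dots,\lambda(C_d)\}$. If the polynomial $\Lambda(A)$ is not one of the constants in $S$, then*
$$\sum_{j=1}^de_jk_j\le|S|\deg A+(Q-1)E.$$

*Proof.* The map $\Lambda$ is linear, $\Lambda(C_j)=\lambda(C_j)$, and $\deg\Lambda(A)\le(\deg A)/Q$. Every polynomial $F$ over $\mathbb F_b$ satisfies $F^Q=F(X^Q)$, so $\Lambda(F^QA')=F\Lambda(A')$ for all polynomials $A'$.

Taking $F=p_j^{\lfloor k_j/Q\rfloor}$ shows that this power divides $\Lambda(A)-\lambda(C_j)$. The $p_j$ are coprime, so $\prod_jp_j^{\lfloor k_j/Q\rfloor}$ divides the nonzero polynomial $\prod_{c\in S}(\Lambda(A)-c)$. Comparing degrees gives
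$$\sum_je_j\lfloor k_j/Q\rfloor\le|S|(\deg A)/Q.$$
Finally, $Q\lfloor k_j/Q\rfloor\ge k_j-(Q-1)$. ∎

The exponent is thus the number of values that $\lambda$ takes on the targets, and not the number of targets.

**Theorem 3.2.** *Let $(\boldsymbol y_i)$ be a Sobol' or Faure sequence, and let $Q$ be the least power of $b$ with $Q\ge E$.*

*(I) For all $i\ge1$ and $j\in1{:}d$,*
$$H(\boldsymbol y_i)\ge b^{-(Q+2)E}\,i^{-2},\qquad\min(y_{ij},1-y_{ij})\ge b^{-2e_j}\,i^{-1}.$$

*(II) If $m=b^s$ with $s\ge1$ and $i=b^m-1$, then $y_{i1}=1-b^{-m}$ and $y_{i2}=(b-1)b^{-m}$. In particular, $H(\boldsymbol y_i)\le(b-1)i^{-2}$.*

*Proof.* (I) Put $k_j=\kappa_j(a_i)$, and choose $\beta_j\in\{0,\alpha_j\}$ with $\nu_j(a_i-\beta_j)=k_j$. The nonzero polynomial $(1-p_j)(a_i-\beta_j)$ has degree $e_j+\deg a_i$ and is divisible by $p_j^{k_j}$. With Lemma 2.3, this gives the second inequality.

For the first, put $D=\prod_j(1-p_j)$, $A=Da_i$ and $C_j=D\beta_j$. Then $C_j\in\mathcal P_Q$, and $p_j^{k_j}$ divides $A-C_j\ne0$. We claim that
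$$\sum_je_jk_j\le2\deg A+(Q-1)E.\tag{3.1}$$
If $\deg A<Q$, then $e_jk_j\le Q-1$ for every $j$, and (3.1) follows. Otherwise $A$ has a nonzero block $A^{(l)}$ with $l\ge1$. It suffices to find $\lambda$ with $\lambda(A^{(l)})\ne0$ and $|S|\le2$, since then $\Lambda(A)$ is nonconstant and Lemma 3.1 applies.

For a Sobol' sequence, $S\subseteq\mathbb F_2$, so any $\lambda$ with $\lambda(A^{(l)})\ne0$ works. For a Faure sequence, the functions $\alpha_j=1/(X-j)$ have distinct poles, so $D\alpha_1,\dots,D\alpha_d$ are linearly independent. Extend them to a basis of $\mathcal P_Q$, and let $\lambda$ be a coordinate functional that does not vanish at $A^{(l)}$. Then $S\subseteq\{0,1\}$.

This proves (3.1). Since $\deg A=E+\deg a_i$, Lemma 2.3 gives
$$H(\boldsymbol y_i)\ge b^{-\sum_je_j(k_j+1)}\ge b^{-2\deg a_i-(Q+2)E}\ge b^{-(Q+2)E}i^{-2}.$$

(II) Both sequences have $p_1=X$ and $p_2=X-1$, with $T_1$ and $T_2$ equal to the identity. Since $m$ is a power of $b$,
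$$a_i=-(1+X+\dots+X^{m-1})=-\frac{X^m-1}{X-1}=-(X-1)^{m-1}.$$
The first expression gives the digits of $y_{i1}$, and the last gives those of $y_{i2}$. ∎

The shift allows us to choose a functional that vanishes on all the targets at once.

**Theorem 3.3.** *Let $(\tilde{\boldsymbol y}_i)$ be a shifted sequence of polynomial type. Put $E'=E+\deg g$, and let $Q$ be the least power of $b$ with $Q\ge E'$. Then*
$$H(\tilde{\boldsymbol y}_i)\ge b^{-E'-QE}\,i^{-1}\qquad\text{for all }i\ge1.$$

*Proof.* The function $f=a_i+1/g$ has a pole at $g$, so $f\notin\{0,\alpha_j\}$. Put $k_j=\kappa_j(f)$, and choose $\beta_j\in\{0,\alpha_j\}$ with $\nu_j(f-\beta_j)=k_j$. With $D=\prod_j(1-p_j)$, let
$$A=gDf=D(ga_i+1),\qquad C_j=gD\beta_j.$$
Then $C_j\in\mathcal P_Q$, and $p_j^{k_j}$ divides $A-C_j$.

Every $C_j$ is a multiple of $g$, but $A$ is not. Hence some block $A^{(l)}$ is not a multiple of $g$. Choose $\lambda$ to vanish on the multiples of $g$ in $\mathcal P_Q$ and not at $A^{(l)}$. Then $S=\{0\}$ and $\Lambda(A)\ne0$, so Lemma 3.1 gives
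$$\sum_je_jk_j\le E'+\deg a_i+(Q-1)E.$$
Lemma 2.3 completes the proof. ∎

**Remark 3.4.** The order $1/i$ is the best possible. By Lemma 2.4, a corner box of volume $C'/n$ contains one of the first $n$ points if $C'$ is large enough. One can force this order on any sequence by moving its offending points one at a time. A digital shift, in contrast, keeps every net property of the sequence.

## 4. Error analysis without projection

### 4.1. The worst case error

We use the notation
$$\ell=\log n,\qquad\gamma=\tfrac12-M,\qquad\rho_n=n^{-1+2M}\ell^{\,d\gamma-1},\qquad\tau(z)=-\log\Phi(-|z|).$$
For $\boldsymbol x=\Phi^{-1}(\boldsymbol y)$ we have $\tau(x_j)=-\log\min(y_j,1-y_j)$, so $\sum_j\tau(x_j)=-\log H(\boldsymbol y)$.

For nonempty $u\subseteq1{:}d$ and $\boldsymbol z\in\mathbb R^u$ with nonzero entries, define the outer orthant
$$O_u(\boldsymbol z)=\{\boldsymbol x\in\mathbb R^d:x_j/z_j>1\text{ for all }j\in u\}.$$
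Its Gaussian measure is $v(\boldsymbol z)=e^{-T(\boldsymbol z)}$, where $T(\boldsymbol z)=\sum_{j\in u}\tau(z_j)$. Its image under $\Phi$ is a corner box of the same volume. Given $n$ nodes, let $N_u(\boldsymbol z)$ be the number of them in $O_u(\boldsymbol z)$, and put
$$\Delta_u(\boldsymbol z)=\frac{N_u(\boldsymbol z)}n-v(\boldsymbol z),\qquad J_u=\int_{\mathbb R^u}e^{M|\boldsymbol z|^2}|\Delta_u(\boldsymbol z)|\,d\boldsymbol z.$$
Note that
$$\Phi^{-1}(\boldsymbol y)\in O_u(\boldsymbol z)\quad\text{implies}\quad T(\boldsymbol z)<-\log H(\boldsymbol y).\tag{4.1}$$
The next lemma is proved in the Appendix.

**Lemma 4.1.** *For $z\ge0$ and $\tau=\tau(z)$,*
$$e^{Mz^2}\asymp e^{2M\tau}\tau^{-M},\qquad e^{Mz^2}\,dz\asymp e^{2M\tau}\tau^{\gamma-1}\,d\tau.\tag{4.2}$$
*If $|u|=s$ and $F\ge0$ is measurable, then*
$$\int_{2s}^\infty F(t)e^{2Mt}t^{s\gamma-1}dt\lesssim\int_{\mathbb R^u}F(T(\boldsymbol z))e^{M|\boldsymbol z|^2}d\boldsymbol z\lesssim\int_{\log2}^\infty F(t)e^{2Mt}t^{s\gamma-1}dt.\tag{4.3}$$

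In particular, every $J_u$ is finite. These weighted discrepancies determine the worst case error. The proof uses the Hlawka–Zaremba identity [2], anchored at the origin of $\mathbb R^d$.

**Lemma 4.2.** *For every list $\mathcal X$ of nodes, $\operatorname{err}(\mathcal X)\asymp\max_uJ_u$, with constants depending only on $d$, $M$ and $B$.*

*Proof.* Let $\operatorname{sgn}\boldsymbol z=\prod_{j\in u}\operatorname{sgn}z_j$, and let $\boldsymbol z{:}\boldsymbol0$ be $\boldsymbol z$ padded with zeros. The fundamental theorem of calculus in each variable gives
$$h(\boldsymbol x)=h(\boldsymbol0)+\sum_{u\ne\varnothing}\int_{\mathbb R^u}\operatorname{sgn}\boldsymbol z\;\partial^uh(\boldsymbol z{:}\boldsymbol0)\,\mathbf 1\{\boldsymbol x\in O_u(\boldsymbol z)\}\,d\boldsymbol z.$$
By Fubini's theorem,
$$\frac1n\sum_ih(\boldsymbol x_i)-\mathbb E[h(W)]=\sum_{u\ne\varnothing}\int_{\mathbb R^u}\operatorname{sgn}\boldsymbol z\;\partial^uh(\boldsymbol z{:}\boldsymbol0)\,\Delta_u(\boldsymbol z)\,d\boldsymbol z.\tag{4.4}$$
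Hence $\operatorname{err}(\mathcal X)\le B\sum_uJ_u$.

Conversely, fix $u$ and a continuous function $\sigma:\mathbb R^u\to[-1,1]$. Let $h(\boldsymbol x)$ be the iterated integral of $\sigma(\boldsymbol z)e^{M|\boldsymbol z|^2}$ from $0$ to $x_j$ in each variable $j\in u$. There is $K\ge1$ with $\int_0^te^{Mz^2}dz\le Ke^{Mt^2}$ for all $t\ge0$, so $BK^{-d}h\in G_e(M,B,2)$. For this $h$, only the term $u$ survives in (4.4). Taking the supremum over $\sigma$ gives $\operatorname{err}(\mathcal X)\ge BK^{-d}J_u$. ∎

A single outlying node already gives a lower bound.

**Lemma 4.3.** *Suppose that one of the $n$ nodes, $\boldsymbol x$, satisfies $\tau(x_j)\ge t_j\ge2$ for $j\in u$, where $\sum_{j\in u}t_j\ge\log(2n)+d$. Then*
$$\operatorname{err}(\mathcal X)\gtrsim n^{-1}\prod_{j\in u}e^{2Mt_j}t_j^{\gamma-1}.$$

*Proof.* Consider those $\boldsymbol z$ with $\operatorname{sgn}z_j=\operatorname{sgn}x_j$ and $t_j-1<\tau(z_j)<t_j$ for all $j\in u$. They satisfy $\boldsymbol x\in O_u(\boldsymbol z)$ and $v(\boldsymbol z)\le1/(2n)$, so $\Delta_u(\boldsymbol z)\ge1/(2n)$. Integrate using (4.2), and apply Lemma 4.2. ∎

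For our sequences, outlying nodes are the only obstacle to the rate $\rho_n$.

**Lemma 4.4.** *Let $n\ge2$, and let the nodes be $\mathcal X_n$ or $\tilde{\mathcal X}_n$. Then $N_u(\boldsymbol z)\le C$ whenever $T(\boldsymbol z)>\ell$, and*
$$J_u\lesssim\rho_n+\frac1n\int_{T(\boldsymbol z)>\ell}N_u(\boldsymbol z)e^{M|\boldsymbol z|^2}d\boldsymbol z.\tag{4.5}$$

*Proof.* The first claim is Lemma 2.4 with $v<1/n$. Where $T\le\ell$, the same lemma gives $|\Delta_u|\lesssim n^{-1}(1+\ell-T)^d$. Where $T>\ell$, we use $|\Delta_u|\le e^{-T}+N_u/n$. By (4.3) with $s=|u|$, the terms not involving $N_u$ contribute at most a constant times
$$\frac1n\int_{\log2}^\ell(1+\ell-t)^de^{2Mt}t^{s\gamma-1}dt+\int_\ell^\infty e^{-(1-2M)t}t^{s\gamma-1}dt\lesssim n^{-1+2M}\ell^{\,s\gamma-1}.$$
This is $O(\rho_n)$ because $s\le d$ and $\gamma>0$. ∎

### 4.2. The shifted sequences

**Theorem 4.5.** *Let $0<M<1/2$ and $n\ge2$.*

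*(I) Every list $\mathcal X$ of $n$ nodes in $\mathbb R^d$ satisfies*
$$\operatorname{err}(\mathcal X)\gtrsim n^{-1+2M}(\log n)^{d(1/2-M)-1}.$$

*(II) Every shifted sequence of polynomial type, in particular a shifted Sobol' or Faure sequence, satisfies*
$$\operatorname{err}(\tilde{\mathcal X}_n)\asymp n^{-1+2M}(\log n)^{d(1/2-M)-1}.$$

*Proof.* (I) Take $u=1{:}d$. If $v(\boldsymbol z)\le1/(2n)$, then $|\Delta_u(\boldsymbol z)|\ge v(\boldsymbol z)$, because $N_u(\boldsymbol z)$ is an integer. By (4.3),
$$J_u\gtrsim\int_{\max\{\log(2n),\,2d\}}^\infty e^{-(1-2M)t}t^{d\gamma-1}dt\asymp\rho_n.$$
Now apply Lemma 4.2.

(II) By Theorem 3.3 and (4.1), $N_u(\boldsymbol z)=0$ whenever $T(\boldsymbol z)>\ell+C$. By Lemma 4.4 and (4.3), the last term of (4.5) is at most a constant times
$$\frac1n\int_\ell^{\ell+C}e^{2Mt}t^{|u|\gamma-1}dt\lesssim\rho_n.$$
Lemma 4.2 and part (I) finish the proof. ∎

Any projected rule still has weights $1/n$. By part (I), no projection, of any shape or radius, improves the order of the shifted rule. The faster rates obtained in [12] by importance sampling therefore depend on the unequal weights.

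### 4.3. The original sequences

**Theorem 4.6.** *Let $0<M<1/2$, and let $(\boldsymbol y_i)$ be a Sobol' or Faure sequence.*

*(I) For all $n\ge2$, $\operatorname{err}(\mathcal X_n)\lesssim n^{-1+4M}(\log n)^{-1-2M}$.*

*(II) The reverse inequality holds for $n=b^{b^s}$ with $s$ large. Thus $\operatorname{err}(\mathcal X_n)\to0$ if and only if $M\le1/4$.*

*(III) For a Sobol' sequence with $d\ge3$, $\operatorname{err}(\mathcal X_n)\gtrsim n^{-1+8M/3}(\log n)^{-3}$ for all large $n$.*

*Proof.* (I) We may assume that $n$ is large. In the last term of (4.5), the region $\ell<T\le3\ell/2$ contributes $O(n^{-1+3M}\ell^{\,d\gamma-1})$ by Lemma 4.4 and (4.3). Both this quantity and $\rho_n$ are of smaller order than the claimed bound.

By (4.1), the region $T>3\ell/2$ involves only nodes $\boldsymbol x$ with $\sum_j\tau_j>3\ell/2$, where $\tau_j=\tau(x_j)$. Call these nodes *deep*. Theorem 3.2(I) gives
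$$\tau_j\le\ell+C\quad\text{for every }j,\qquad\sum_j\tau_j\le2\ell+C.\tag{4.6}$$

We first show that the number of deep nodes is bounded. Split $[0,2\ell)^d$ into $(4d)^d$ cubes of side $\ell/(2d)$. Group the deep nodes by the cube containing $(\tau_1,\dots,\tau_d)$ and by the signs of their coordinates. If the cube of a nonempty group has lower vertex $(t_1,\dots,t_d)$, then $\sum_jt_j\ge3\ell/2-\ell/2=\ell$. The corresponding points $\boldsymbol y_i$ lie in one corner box with sides $e^{-t_j}$, whose volume is at most $1/n$. By Lemma 2.4, each group has bounded size.

By (4.2), one deep node contributes at most
$$\frac1n\prod_{j\in u}\int_0^{|x_j|}e^{Mz^2}dz\lesssim\frac1n\prod_{j=1}^de^{2M\tau_j}\tau_j^{\gamma-1}.$$
Here we used that $e^{2M\tau}\tau^{\gamma-1}$ is bounded below for $\tau\ge\log2$. The $\tau_j$ sum to more than $3\ell/2$ and each is at most $\ell+C$, so at least two of them exceed $\ell/(3d)$. With (4.6), the contribution is $O(n^{-1+4M}\ell^{\,2\gamma-2})$, and $2\gamma-2=-1-2M$. Lemma 4.2 gives (I).

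(II) By Theorem 3.2(II), the node with index $n-1$ has $\tau(x_1),\tau(x_2)\ge\ell-\log b$. Apply Lemma 4.3 with $u=\{1,2\}$ and $t_1=t_2=\ell-\log b$.

(III) Let $m$ be the largest number of the form $2^s$ or $3\cdot2^s$ with $2^m\le n$. Then $m\ge\frac23\log_2n$ for large $n$. Consider the node with index $i=2^m-1$.

If $m=2^s$, Theorem 3.2(II) allows us to take $u=\{1,2\}$ and $t_1=t_2=m\log2$. If $m=3\cdot2^s$, then
$$a_i=\frac{(X^3+1)^{m/3}}{X+1}=(X+1)^{m/3-1}(X^2+X+1)^{m/3}.$$
Since $y_{i1}=1-2^{-m}$, Lemma 2.3 allows us to take $u=\{1,2,3\}$ and $(t_1,t_2,t_3)=(m,\,m/3-1,\,2m/3)\log2$.

In both cases, $2\le t_j\le\ell$ and $\sum_jt_j\ge\frac43\ell-\log2$ for large $n$. Lemma 4.3 gives (III), because $\gamma-1>-1$. ∎

The failure can be seen on a single integrand.

**Corollary 4.7.** *Let $h_M(\boldsymbol x)=\exp\{M|\boldsymbol x|^2\}$ with $0<M<1/2$. For a Sobol' or Faure sequence, $\widehat I_n(h_M)\to\mathbb E[h_M(W)]$ if $M<1/4$, and $\limsup_n\widehat I_n(h_M)=\infty$ if $M>1/4$. For a Sobol' sequence with $d\ge3$ and $M>3/8$, we have $\widehat I_n(h_M)\to\infty$. For the shifted sequences, the rule converges to $\mathbb E[h_M(W)]$ for every $M<1/2$.*

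*Proof.* For each $M'>M$ there is $B'$ with $h_M\in G_e(M',B',2)$. The convergence statements therefore follow from Theorems 4.5 and 4.6. By (4.2), the nodes used in parts (II) and (III) of the last proof satisfy $h_M(\boldsymbol x)\ge n^{4M-o(1)}$ and $h_M(\boldsymbol x)\ge n^{8M/3-o(1)}$, respectively. Since $h_M>0$, we have $\widehat I_n(h_M)\ge h_M(\boldsymbol x)/n$. ∎

The projection $P_R$ of [12] acts on each coordinate and satisfies $\min(|x|,R-1)\le|P_R(x)|\le R$. No choice of its radius recovers the exponent $-1+2M$ for the original sequences.

**Proposition 4.8.** *Let $0<M<1/2$. For a Sobol' or Faure sequence and $n=b^{b^s}$ with $s\to\infty$,*
$$\inf_{R>1}\operatorname{err}(P_R(\mathcal X_n))\ge n^{-(1-2M)/(1+2M)-o(1)}.$$

*Proof.* Let $\theta=1/(1+2M)\in(1/2,1)$, and define $R_0>0$ by $\tau(R_0)=\theta\ell$. Since $\tau(z)\sim z^2/2$, we have $\tau(R_0+1)=(\theta+o(1))\ell$.

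If $R\le R_0+1$, no projected node has first coordinate above $R_0+1$. Then (4.2) gives
$$J_{\{1\}}\ge\int_{R_0+1}^\infty e^{Mz^2}\Phi(-z)\,dz=n^{-\theta(1-2M)-o(1)}.$$
If $R>R_0+1$, the projected node with index $n-1$ has $\tau(x_1),\tau(x_2)\ge\theta\ell$ for large $n$. Lemma 4.3 bounds the error below by $n^{-1+4M\theta-o(1)}$. Finally, $-1+4M\theta=-\theta(1-2M)$. ∎

On the smaller growth classes, the corner bounds make the projection unnecessary.

**Corollary 4.9.** *Let $M,B>0$ and $0<k<2$. Put $r=2$ for a Sobol' or Faure sequence, and $r=1$ for a shifted sequence. Then*
$$\sup_{h\in G_e(M,B,k)}\big|\widehat I_n(h)-\mathbb E[h(W)]\big|=O\Big(n^{-1}(\log n)^{3d/2}\exp\{M(2r\log n)^{k/2}\}\Big).$$

*Proof.* Since $\tau(z)\ge z^2/2$, Theorems 3.2 and 3.3 place all $n$ nodes in the ball of radius $R=(2r\ell+C)^{1/2}$. For $|\boldsymbol z|\le R$, Lemma 2.4 gives $|\Delta_u|\lesssim n^{-1}\ell^d$. For $|\boldsymbol z|>R$, the orthant contains no node, so $|\Delta_u|\le e^{-|\boldsymbol z|^2/2}$.

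The identity (4.4) holds for this class as well. It bounds the error by a constant times $R^de^{MR^k}(n^{-1}\ell^d+e^{-R^2/2})$. Now use $e^{-R^2/2}\le1/n$ and $R^k\le(2r\ell)^{k/2}+C^{k/2}$. ∎

**Remark 4.10.** The P-QMC bound in [12] contains the factor $\exp\{M(8d\log n)^{k/2}\}$. Corollary 4.9 replaces $8d$ by $4$, or by $2$ after the shift.

## 5. Examples

Both examples use the two-dimensional Sobol' sequence. The numbers come from closed formulas; no simulation is involved.

First take $h(\boldsymbol x)=0.4\exp\{0.3|\boldsymbol x|^2\}$, the test function of [12] with $M=0.3$, so that $\mathbb E[h(W)]=1$. When $m$ is a power of two, the first $n=2^m$ points include $(1-2^{-m},2^{-m})$. This one point adds $0.4\cdot2^{-m}\exp\{0.6z_m^2\}$ to $\widehat I_n(h)$, where $z_m=-\Phi^{-1}(2^{-m})$.

| $m$ | $z_m$ | contribution of the point |
|---|---|---|
| 16 | 4.17 | 0.21 |
| 32 | 6.23 | 1.2 |
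| 64 | 9.08 | 66 |

Next take $g=X^2+X+1$, which does not divide $\prod_jp_j(1-p_j)=X^2(X+1)^2$. We have
$$1/g=(1+X)(1+X^3+X^6+\cdots),$$
and $g$ is unchanged by $X\mapsto X+1$. Hence $\psi_1(1/g)=\psi_2(1/g)=(0.110110\ldots)_2=6/7$. The shift consists of adding $6/7$ digitwise to both coordinates. On the class with $M=0.3$, it changes the worst case error from order $n^{0.2}(\log n)^{-1.6}$ along $n=2^{2^s}$ to order $n^{-0.4}(\log n)^{-0.6}$ for all $n$.

## 6. Conclusion

In every fixed dimension $d\ge2$, Sobol' and Faure points approach the corners of the cube with exponent exactly two. Without a projection, their worst case error on the fast growth class tends to zero only for $M\le1/4$. Replacing the index polynomial $a_i$ by $a_i+1/g$ lowers the exponent to one. The resulting rule has optimal order among equal-weight rules for all $0<M<1/2$ and needs no tuning.

Our constants deteriorate quickly with $d$: those in Section 3 have the form $b^{-O(E^2)}$. Improving them is left open. So is the exact order of the unshifted error between the sample sizes of Theorem 4.6(II).

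## Appendix

**Proof of Lemma 2.4.** Let $\delta=0$ for the original sequence and $\delta=1/g$ for the shifted one. The function $a_i+\delta-\alpha_j$ is never a polynomial, so no digit string of a point ends in repeated digits $b-1$.

Call $\prod_j[c_jb^{-e_jk_j},(c_j+1)b^{-e_jk_j})$ a *cell*, where $k_j\ge0$ and $0\le c_j<b^{e_jk_j}$ are integers, and put $K=\sum_je_jk_j$. By the Chinese remainder theorem, the $i$th point lies in this cell exactly when $a_i$ lies in one residue class modulo $\prod_jp_j^{k_j}$. Each range $lb^K\le i<(l+1)b^K$ contains exactly one such index. Hence the number of the first $n$ points in a cell differs from $n$ times its volume by at most $2$.

Now take a corner box whose sides have the form $[0,\theta_j)$ or $[1-\theta_j,1)$. Choose integers $l_j\ge0$ with $b^{-e_j(l_j+1)}<\theta_j\le b^{-e_jl_j}$, and put $L=1+\lceil\log_b^+(nv)\rceil$. Round each $\theta_j$ down and up to a multiple of $b^{-e_j(l_j+L)}$. This gives an inner and an outer corner box.

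Each rounded side is a disjoint union of at most $b^{e_j}L$ intervals of the kind that form cells. Each of the two boxes is therefore a disjoint union of at most $b^EL^d$ cells. Their volumes differ by at most
$$d\,b^{-L}\prod_jb^{-e_jl_j}\le d\,b^{E-L}v\le d\,b^E/n.$$
Thus $|N-nv|\le2b^EL^d+d\,b^E$, which gives the claim. Boxes with other conventions at the endpoints follow by monotone limits. ∎

**Proof of Lemma 4.1.** For $z\ge0$, the Mills ratio bounds give $\Phi(-z)\asymp e^{-z^2/2}/(1+z)$. Hence
$$\tau\asymp(1+z)^2,\qquad e^{z^2/2}\asymp e^\tau\tau^{-1/2},\qquad\frac{d\tau}{dz}=\frac{\Phi'(z)}{\Phi(-z)}\asymp\tau^{1/2}.$$
These relations imply (4.2).

By symmetry and (4.2), the middle integral in (4.3) is comparable to
$$\int_{[\log2,\infty)^s}F\Big(\sum_j\tau_j\Big)e^{2M\sum_j\tau_j}\prod_j\tau_j^{\gamma-1}\,d\boldsymbol\tau.$$
Integrate first over the simplex $\sum_j\tau_j=t$. Allowing all $\tau_j>0$ gives the Dirichlet integral $\Gamma(\gamma)^s\,t^{s\gamma-1}/\Gamma(s\gamma)$, which proves the upper bound. For $t\ge2s$, keep only the part where every $\tau_j\ge t/(2s)\ge1$. Its $(s-1)$-dimensional volume is a constant times $t^{s-1}$, and $\prod_j\tau_j^{\gamma-1}\ge t^{s(\gamma-1)}$ on it. This proves the lower bound. ∎

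## References

1. J.-P. Allouche and J. Shallit, *Automatic Sequences*, Cambridge University Press, 2003.
2. J. Dick and F. Pillichshammer, *Digital Nets and Sequences*, Cambridge University Press, 2010.
3. J. Du and Z. He, The $L_p$-error rate for randomized quasi-Monte Carlo self-normalized importance sampling of unbounded integrands, arXiv:2511.10599.
4. H. Faure, Discrépance de suites associées à un système de numération (en dimension $s$), *Acta Arith.* 41 (1982), 337–351.
5. H. Faure and C. Lemieux, Irreducible Sobol' sequences in prime power bases, *Acta Arith.* 173 (2016), 59–80.
6. T. Goda, The Sobol' sequence is not quasi-uniform in dimension 2, *Proc. Amer. Math. Soc.* 152 (2024).
7. J. H. Halton, On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals, *Numer. Math.* 2 (1960), 84–90.
8. J. Hartinger, R. Kainhofer and V. Ziegler, On the corner avoidance properties of various low-discrepancy sequences, *Integers* 5(3) (2005), A10.
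9. Y. Kazashi, Y. Suzuki and T. Goda, Optimality of quasi-Monte Carlo methods and suboptimality of the sparse-grid Gauss–Hermite rule in Gaussian Sobolev spaces, arXiv:2509.18712.
10. Y. Liu, Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis, *IMA J. Numer. Anal.* 46 (2026), 1060–1097.
11. K. Mahler, On a theorem of Liouville in fields of positive characteristic, *Canad. J. Math.* 1 (1949), 397–400.
12. D. Ouyang, X. Wang and Z. He, Quasi-Monte Carlo for unbounded integrands with importance sampling, arXiv:2310.00650.
13. A. B. Owen, Halton sequences avoid the origin, *SIAM Rev.* 48 (2006), 487–503.
14. Z. Pan, D. Ouyang and Z. He, Quasi-Monte Carlo integration over $\mathbb R^s$ with boundary-damping importance sampling, arXiv:2509.07509.
15. I. M. Sobol', On the distribution of points in a cube and the approximate evaluation of integrals, *USSR Comput. Math. Math. Phys.* 7(4) (1967), 86–112.
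16. I. M. Sobol', Calculation of improper integrals using uniformly distributed sequences, *Soviet Math. Dokl.* 14 (1973), 734–738.
17. K. Suzuki, Exact $\ell^\infty$-separation radius of Sobol' sequences in dimension 2, arXiv:2508.14803.
18. S. Tezuka, Polynomial arithmetic analogue of Halton sequences, *ACM Trans. Model. Comput. Simul.* 3 (1993), 99–107.
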